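\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\CS}{C_{\mathrm{S}}}
\newcommand{\CE}{C_{\text{S-EA}}}
\newcommand{\Reg}{\mathcal{C}_{\text{S-EA*}}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Secure Communication with Interceptable Entanglement:\\
Capacity and Near-Total Activation of Classical Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study wiretap channels assisted by entanglement that the eavesdropper may
steal before the transmission. For every finite-dimensional quantum wiretap
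channel, we express the largest total secret rate by an additive single-letter
formula, with an auxiliary system of unbounded dimension. Our main result is
that such entanglement can account for almost the entire output of a
\emph{classical} channel. For every large $\ell$, we construct a classical
wiretap channel whose unassisted secrecy capacity is exactly zero, whose
receiver obtains $\ell+O(\log^2\ell)$ bits per use, and whose assisted secrecy
capacity is $\ell-O(\log\ell)$. The message is decoded when the entanglement
arrives, and it remains secret when the entanglement is stolen. We also show
that the auxiliary system admits no dimension bound, and that the assisted
capacity is uncomputable, already for classical channels with arbitrary finite
alphabets.
\end{abstract}

\section{Introduction}

The secrecy capacity of a classical wiretap channel was determined by Wyner
\cite{Wyner} and by Csisz\'ar and K\"orner \cite{CK}. It does not change if the
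sender, Alice, and the receiver, Bob, share randomness that is also known to the
eavesdropper, Eve. Likewise, entanglement does not increase the ordinary
capacity of a classical channel \cite{BSST}. One would therefore expect little
from entanglement that is exposed to Eve, at least when the channel is
classical.

Exposed entanglement is the resource in the model of Lederman and Pereg
\cite{LP}, which builds on \cite{PDB} and \cite{QSW}. Alice sends half of an
entangled state towards Bob, and Eve may capture it. There is no feedback, so
Alice never learns what happened. She transmits a guaranteed message, which Bob
must always decode, and an excess message, which he must decode if the
entanglement has reached him. Both must stay secret even if Eve has the
entanglement. In particular, a key obtained by measuring the shared state is
worthless.

The capacity results of \cite{LP,QSW} concern degraded channels. Two problems
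recorded in \cite{LP} are to find a single-letter formula for the assisted
secrecy capacity of a general channel, and to bound the dimension of its
reference system. Behind both is the question of how much secrecy can be gained
from a resource that is not itself secret.

We show that the gain can be nearly as large as the output alphabet allows, even
for a classical channel. Our channels cannot carry secret information at any
positive rate without assistance. With interceptable entanglement, a fraction
$1-o(1)$ of the bits that Bob receives are secret message bits. The construction
amplifies the contextuality of the magic square. It produces a long string that
is nearly uniform given any classical side information of a certain kind, yet
nearly determined by quantum side information of the same kind.

We also settle the two problems above. The assisted secrecy capacity is always
given by the Csisz\'ar--K\"orner expression conditioned on a quantum system. The
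dimension of that system cannot be bounded, and the capacity is not computable.

Section~\ref{sec:def} describes the model, and Section~\ref{sec:prev} reviews
earlier results. The three theorems are stated in Section~\ref{sec:res} and
proved in Sections \ref{sec:pf1}--\ref{sec:pf3}. Section~\ref{sec:disc}
discusses their scope.

\section{Definitions}
\label{sec:def}

\subsection{Basic Definitions}
All alphabets are finite and all Hilbert spaces are finite-dimensional.
Logarithms are binary, $h$ is the binary entropy function, and
$[1:n]=\{1,\ldots,n\}$. The symbols $H$ and $I$ denote von Neumann entropy and
mutual information. We use their standard properties, and those of fidelity and
trace distance, as in \cite{Wilde}. In particular, $H(X|G)\geq 0$ when $X$ is
classical, with equality if $X$ can be found by measuring $G$.

\subsection{Wiretap Channel}
A wiretap channel is a completely positive trace-preserving map $\N_{A\to BE}$,
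used without memory. It is \emph{degraded} if Eve's marginal channel is Bob's
followed by another channel. It is \emph{classical} if it measures the input in
a fixed basis, obtaining $X$, and gives Bob and Eve the outputs $Y$ and $Z$ of a
transition law $p(y,z|x)$. In that case, $C_0(\N)=\max_{p_X}I(X;Y)$ denotes
Bob's capacity without secrecy.

\subsection{Coding with Unreliable Assistance}

\begin{definition}[see \cite{LP}]
A $(2^{nR},2^{nR'},n)$ code consists of a pure state $\Psi_{G_AG_B}$, an
encoding channel $\mathcal{F}^{(m,m')}_{G_A\to A^n}$ for each
$(m,m')\in[1:2^{nR}]\times[1:2^{nR'}]$, and two measurements. The first
estimates $(m,m')$ from $B^nG_B$. The second estimates $m$ from $B^n$ alone.
\end{definition}

Let $M$ and $M'$ be independent uniform messages. A pair $(R,R')$ is achievable
if there are codes for which both average error probabilities, as well as the
leakage
\begin{align}
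I(MM';E^nG_B)\,, \label{eq:leak}
\end{align}
tend to zero as $n\to\infty$. The closure of the set of achievable pairs is the
region $\Reg(\N)$. The \emph{assisted secrecy capacity} is the largest total
rate,
\begin{align}
\CE(\N)=\max\{R+R' : (R,R')\in\Reg(\N)\}\,.
\end{align}
We write $\CS(\N)$ for the secrecy capacity without assistance.

\begin{remark}
\label{rem:axes}
A guaranteed message can be relabeled as an excess message. Hence $(0,\CE(\N))$
lies in the region, and $\CE$ is the capacity for the task of Qi et al.\
\cite{QSW}, under the criterion \eqref{eq:leak}. Furthermore, every pair in the
region has $R\leq\CS(\N)$, because Alice could discard $G_B$ and treat $M'$ as
private randomness.
\end{remark}

\section{Previous Work}
\label{sec:prev}

\subsection{No Assistance}

\begin{theorem}[see \cite{CK}]
\label{thm:CK}
A classical wiretap channel has $\CS(\N)=\max_{p_{UX}}[I(U;Y)-I(U;Z)]$.
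\end{theorem}

Thus $\CS(\N)=0$ precisely when Eve's channel is \emph{less noisy} than Bob's,
meaning that $I(U;Z)\geq I(U;Y)$ for all $p_{UX}$.

\subsection{Interceptable Assistance}

\begin{theorem}[see \cite{QSW}]
\label{thm:QSW}
Every wiretap channel satisfies
\begin{align}
\CE(\N)\geq\sup_{\varphi_{GA}}\,[I(G;B)-I(G;E)]\,, \label{eq:QSW}
\end{align}
with equality if the channel is degraded.
\end{theorem}

Lederman and Pereg give an inner bound on $\Reg$ and a regularized formula for
degraded channels \cite{LP}, and treat semantic security in \cite{LP2}.

Brand\~ao and Oppenheim \cite{BO} consider a different resource. Their parties
share a mixed state purified by Eve, and Alice sends a quantum ciphertext, which
depends on the message and may be intercepted. The optimal rate is a
single-letter difference of conditional mutual informations, of the type found
for symmetric side channels in \cite{SSW}. They note that the idea also applies
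to channels.

\subsection{Quantum Conditioning}
Beigi and Gohari \cite{BG} used Kochen--Specker sets to show that, for a
\emph{fixed} distribution of classical variables $(X,Y,Z)$, a quantum $G$ can
make $I(G;Y)-I(G;Z)$ strictly larger than any classical $G$ does. This is the
closest precursor of our main result. They also asked whether the dimension of
$G$ can be bounded.

The condition that $I(U;E|G)\geq I(U;B|G)$ for all classical $U$ and quantum $G$
is the completely less noisy order of \cite{HRS}. Zhu and Wang \cite{ZW} found
a \emph{quantum} channel of zero private capacity that is activated by an
erasure channel, and which therefore violates this order \cite{Hirche}.
Entanglement is also known to increase the capacity of some classical channels
with several senders \cite{LALS} or with causal state information \cite{YJ}.

\section{Results}
\label{sec:res}

\subsection{Single-Letter Capacity Formula}
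Define
\begin{align}
\mathsf{K}(\N)=\sup_{\rho_{UGA}}\,[I(U;B|G)_\omega-I(U;E|G)_\omega]\,,
\label{eq:K}
\end{align}
where $U$ is classical, $G$ is a quantum system of any finite dimension, and
$\omega_{UGBE}=(\mathrm{id}\otimes\N)(\rho_{UGA})$.

\begin{theorem}
\label{thm:cap}
Every wiretap channel satisfies $\CE(\N)=\mathsf{K}(\N)$. Furthermore,
$\CE(\N_1\otimes\N_2)=\CE(\N_1)+\CE(\N_2)$.
\end{theorem}

The proof is given in Section~\ref{sec:pf1}.

\begin{remark}
The proof combines known techniques. The converse is the telescoping argument of
\cite{CK,SSW}, and the encoder follows the idea of quantum Gel'fand--Pinsker
wiretap coding \cite{AHW,CW}. The point is that $U$ may be correlated with $G$
in \eqref{eq:K}, although the entanglement is distributed before the message is
chosen.
\end{remark}

For a classical channel, $I(U;Y|G)\leq I(UG;Y)\leq I(X;Y)$. Hence
\begin{align}
0\leq\CS(\N)\leq\CE(\N)\leq C_0(\N)\leq\log|\mathcal{Y}|\,. \label{eq:chain}
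\end{align}
A classical $G$ in \eqref{eq:K} only averages the expression in
Theorem~\ref{thm:CK}. A quantum $G$ can do better, even for a small channel.

\begin{example}
\label{ex:tern}
Let $X\in\{0,1,2\}$. Bob receives one of the two symbols other than $X$, chosen
uniformly. Eve receives $X$ with probability $\frac12$, and an erasure
otherwise. The rows of Bob's channel are at total variation distance $\frac12$,
so $I(U;Y)\leq\frac12 I(U;X)=I(U;Z)$ by \cite{Cohen}. Thus $\CS=0$.

Let $U\in\{\pm1\}$ and $X$ be independent and uniform, and let $G$ be a qutrit
in the state
\begin{align}
\tfrac{\sqrt8}{3}\left(\cos\tfrac{2\pi X}{3}\,\ket0+\sin\tfrac{2\pi X}{3}\,\ket1\right)
+\tfrac{U}{3}\,\ket2\,.
\end{align}
Then $I(U;G)=0$ and $I(U;GX)=h(\frac19)$. The spectrum of $G$ is
$(\frac23,\frac29,\frac19)$ given $Y$, and $(\frac23,\frac13,0)$ given $(U,Y)$.
Therefore, $\CE\geq\frac13h(\frac13)-\frac12h(\frac19)>0.054$.
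\end{example}

\subsection{Near-Total Activation}
Our main result is that the gap between $\CS$ and $\CE$ can span almost all of
\eqref{eq:chain}.

\begin{theorem}
\label{thm:act}
There is an absolute constant $c$ such that, for every sufficiently large
integer $\ell$, there is a classical wiretap channel $\N_\ell$ with
\begin{align}
\CS(\N_\ell)&=0\,,\\
\ell-c\log\ell\leq\CE(\N_\ell)&\leq C_0(\N_\ell)\leq\ell\,,\\
\log|\mathcal{Y}|&\leq\ell+c\log^2\ell\,.
\end{align}
Its region is $\Reg(\N_\ell)=\{0\}\times[0,\CE(\N_\ell)]$. The quantities
$\log|\mathcal{X}|$ and $\log|\mathcal{Z}|$ are polynomial in $\ell$, and so is
the number of EPR pairs per channel use that suffices for the lower bound.
\end{theorem}

The proof is given in Section~\ref{sec:pf2}. It follows that the supremum of
$(\CE-\CS)/\log|\mathcal{Y}|$ over classical wiretap channels equals $1$.

\begin{remark}
Over $\N_\ell$, a message that need not be secret can be sent at rate close to
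$\ell$, and entanglement adds nothing. A secret message that need not be
guaranteed can also be sent at rate close to $\ell$. A message that is both
secret and guaranteed cannot be sent at any positive rate.
\end{remark}

\subsection{Dimension of the Auxiliary System}

\begin{theorem}
\label{thm:dim}
\mbox{}
\begin{enumerate}
\item There is a classical wiretap channel for which no finite-dimensional $G$
attains the supremum in \eqref{eq:K}.
\item Fix any $\delta>0$. No algorithm approximates $\CE(\N)$ to within $\delta$
for all classical wiretap channels $\N$ with finite alphabets and rational
transition probabilities.
\end{enumerate}
\end{theorem}

The proof, in Section~\ref{sec:pf3}, is a reduction from the results of Slofstra
\cite{Slofstra} and Ji et al.\ \cite{MIP} on nonlocal games. Games were embedded
in multiple access channels in \cite{LALS}. Other related results are the
obstruction to compressing quantum auxiliary systems in \cite{Wolff} and the
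uncomputability of the unassisted quantum capacity \cite{Uncomp}.

\section{Proof of Theorem~\ref{thm:cap}}
\label{sec:pf1}

\subsection{Additivity and Converse}
For any state $\rho_{UGA_1A_2}$, the chain rule gives
\begin{align}
I(U;B_1B_2|G)-I(U;E_1E_2|G)
&=[I(U;B_1|GB_2)-I(U;E_1|GB_2)]\nonumber\\
&\quad+[I(U;B_2|GE_1)-I(U;E_2|GE_1)]\,.
\end{align}
The brackets are at most $\mathsf{K}(\N_1)$ and $\mathsf{K}(\N_2)$, with
auxiliary systems $GB_2$ and $GE_1$. Product states give the opposite
inequality, so $\mathsf{K}$ is additive.

Given a sequence of codes achieving $(R,R')$, set $U=(M,M')$. By Fano's
inequality and the leakage criterion,
\begin{align}
n(R+R')\leq I(U;B^nG_B)-I(U;E^nG_B)+o(n)
\leq\mathsf{K}(\N^{\otimes n})+o(n)=n\mathsf{K}(\N)+o(n)\,.
\end{align}

\subsection{Achievability}
Fix $\rho_{UGA}=\sum_up(u)\proj{u}\otimes\rho^u_{GA}$ and
$0<R'<I(U;BG)-I(U;EG)$. This difference equals the expression in \eqref{eq:K}.
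Choose $R_0>I(U;EG)$ with $R'+R_0<I(U;BG)$. Draw codewords $u^n(m',k)$,
$k\in[1:2^{nR_0}]$, independently from $p^{\otimes n}$, and define
\begin{align}
\sigma^{m'}_{G^nA^n}=2^{-nR_0}\sum_k\bigotimes_{i=1}^n\rho^{u_i(m',k)}_{GA}\,,
\qquad
\delta_{m'}=\big\|\sigma^{m'}_{G^nE^n}-\omega_{GE}^{\otimes n}\big\|_1\,,
\end{align}
where $\sigma^{m'}_{G^nB^nE^n}$ is the corresponding channel output. By the
random coding proof of the Holevo--Schumacher--Westmoreland theorem
\cite{Wilde}, $m'$ can be decoded from $\sigma^{m'}_{G^nB^n}$ with vanishing
expected error. By quantum soft covering \cite{CG}, $\E\,\delta_{m'}$ decays
exponentially in $n$, since $R_0>I(U;EG)$. Using Markov's inequality, fix
codebooks for which the error vanishes and the average of $\delta_{m'}$ over
$m'$ decays exponentially.

Let $\Psi_{G_AG_B}$ purify $\rho_G^{\otimes n}$, with $G_B=G^n$. Tracing out
$E^n$ gives $\|\sigma^{m'}_{G^n}-\rho_G^{\otimes n}\|_1\leq\delta_{m'}$. By
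Uhlmann's theorem, there is a channel $\mathcal{F}^{(m')}_{G_A\to A^n}$ such
that
\begin{align}
\big\|(\mathcal{F}^{(m')}\otimes\mathrm{id})(\Psi)-\sigma^{m'}_{A^nG^n}\big\|_1
\leq2\sqrt{\delta_{m'}}\,.
\end{align}
Alice uses this channel as her encoder. The error probability still vanishes,
and the state of $M'E^nG_B$ is exponentially close to
$\rho_{M'}\otimes\omega_{EG}^{\otimes n}$. Since $M'$ has only $nR'$ bits,
continuity of the conditional entropy \cite{Winter} yields
$I(M';E^nG_B)\to0$. Hence $(0,R')$ is achievable. \qed

\begin{remark}
\label{rem:weyl}
This recovers \eqref{eq:QSW} under the criterion \eqref{eq:leak}. Given
$\varphi_{GA}$, let $U$ select a uniformly random Heisenberg--Weyl operator,
applied to $G$. Then $I(U;B|G)=I(G;B)_\varphi$ and $I(U;E|G)=I(G;E)_\varphi$.
The average state of $G$ is maximally mixed, so the code uses a maximally
entangled state of $\log\dim G$ ebits per channel use.
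\end{remark}

\section{Proof of Theorem~\ref{thm:act}}
\label{sec:pf2}

The input of our channel contains a string $V$. Bob receives an $\ell$-bit
digest $W$ of the input, and Eve receives $W$ encrypted with $V$. This leaves an
unassisted sender with two bad options. If $V$ is predictable, then Eve can
decrypt. If $V$ is unpredictable, then $W$ is almost uniform, whatever the rest
of the input is. Quantum side information escapes the dilemma, since it can be
independent of $V$ and still nearly determine $W$.

\subsection{Notation}
Set $\lambda=7\ell$ and $b=2^{10}\lambda$, and let
\begin{gather}
(d_1,d_2,d_3,d_4)=(b,b^2,b^4,b^8)\,,\qquad d=d_1+d_2+d_3+d_4\,,\qquad
N=d_1d_2d_3d_4\,,\\
\gamma=1/N\,,\qquad\epsilon=\gamma^8\,,\qquad
t=\lceil2^{11}\ln(1/\epsilon)\rceil\,.
\end{gather}
Then $d_k=b\,d_1\cdots d_{k-1}$ and $t=O(\log\ell)$. We take $\ell$ large enough
that $2^{-\ell}\leq\epsilon$.

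A \emph{position} is a point $j=(j_1,\ldots,j_4)$ of $\prod_k[1:d_k]$. A
\emph{line in direction $k$} is a set of $d_k$ positions that agree outside
coordinate $k$. A \emph{random line} is chosen by picking a uniform direction
and then a uniform line in that direction.

We need a strong extractor
$\mathrm{Ext}:\F_2^{td_4}\times\F_2^{O(\log\ell)}\to\F_2^\ell$ for min-entropy
$2\ell$ and error $\epsilon$. That is, if no value of $T$ has probability above
$2^{-2\ell}$, and $D$ is uniform and independent of $T$, then
$(D,\mathrm{Ext}(T,D))$ is within total variation distance $\epsilon$ of
uniform. For input length $n$ and min-entropy $\kappa$, strong extractors exist
with seed length $\log n+2\log(1/\epsilon)+O(1)$ and output length
$\kappa-2\log(1/\epsilon)-O(1)$ \cite[Ch.~6]{Vadhan}. This suffices for large
$\ell$.

\subsection{Channel Construction}
An input $x$ consists of four vectors $v^k\in\F_2^{d_k}$ and four binary arrays
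$\alpha^k$, indexed by positions, such that
\begin{align}
\alpha^1_j+\alpha^2_j+\alpha^3_j+\alpha^4_j
=v^1_{j_1}v^2_{j_2}v^3_{j_3}v^4_{j_4}\pmod 2
\qquad\text{for every position }j. \label{eq:con}
\end{align}
Write $v=(v^1,\ldots,v^4)\in\F_2^d$, and write $V$ for this part of a random
input $X$. For a line $q$ in direction $k$, the \emph{answer}
$a_q(x)\in\F_2^{d_k}$ is the restriction of $\alpha^k$ to $q$.

On input $X$, the channel performs the following steps, with independent
randomness.
\begin{enumerate}
\item It draws $S=(Q_1,\ldots,Q_t,D)$, consisting of $t$ independent random
lines and an extractor seed.
\item It computes $W_0=\mathrm{Ext}\big((a_{Q_1}(X),\ldots,a_{Q_t}(X)),D\big)$,
with each answer padded by zeros to length $d_4$.
\item It sets $W=W_0$ with probability $1-\gamma$, and otherwise draws $W$
uniformly from $\F_2^\ell$.
\item It draws a uniform matrix $\Gamma\in\F_2^{d\times\ell}$ and sets
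\begin{align}
Y_0=(S,W)\,,\qquad Z_0=(S,\Gamma,V+\Gamma W)\,.
\end{align}
\item With probability $1-\gamma$, it outputs $(Y,Z)=(Y_0,Z_0)$. Otherwise, Bob
receives an erasure symbol and Eve receives $X$. Both know which case occurred.
\end{enumerate}
This defines $\N_\ell$. Since $S$ and the erasure event are independent of $X$,
we have $C_0(\N_\ell)\leq\ell$. There are at most $4N$ lines, so $S$ has
$O(\log^2\ell)$ bits. The claims on the alphabet sizes follow.

Let $\nu$ be the law of $S$ together with an independent uniform element of
$\F_2^\ell$. For every input $x$,
\begin{align}
\gamma\,\nu(y)\leq\Pr(Y_0=y\,|\,X=x)\leq2^\ell\,\nu(y)\,. \label{eq:floor}
\end{align}

\subsection{Unpredictability of Bob's Output}
Call a random input \emph{$\kappa$-spread} if $\Pr(V=v)\leq2^{\kappa-d}$ for all
$v$. No condition is placed on the arrays beyond \eqref{eq:con}. The following
lemma is the central step. Its proof uses conditionally independent copies, as
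in \cite{ZY}, to build a cube of the kind used in multiparty communication
bounds \cite{BNS}.

\begin{lemma}
\label{lem:cube}
Let $X$ be $\lambda$-spread. For each line $q$, let $\mathcal{L}_q$ be a fixed
list of at most $2^\lambda$ answers. If $Q$ is a random line independent of $X$,
then $\Pr(a_Q(X)\notin\mathcal{L}_Q)\geq2^{-11}$.
\end{lemma}

\begin{proof}
We may assume that the lists are nonempty. On every line $q$, in direction $k$,
for which $a_q(X)\notin\mathcal{L}_q$, overwrite $\alpha^k$ with a fixed element
of $\mathcal{L}_q$. Call the result $\tilde X$. It has the same $V$ and all its
answers are listed, but it may violate \eqref{eq:con}. Let $J$ be an independent
uniform position, and let $\beta$ be the probability that $\tilde X$ violates
\eqref{eq:con} at $J$. A violation requires one of the four lines through $J$ to
have been overwritten, so $\beta\leq4\Pr(a_Q(X)\notin\mathcal{L}_Q)$. It
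suffices to prove $\beta\geq2^{-9}$.

\emph{Step 1: Copies.}
We construct random families $\mathbf{X}_5,\mathbf{X}_4,\ldots,\mathbf{X}_1$.
The family $\mathbf{X}_5$ consists of $\tilde X$ alone, and the members of
$\mathbf{X}_k$ are indexed by $(\omega_k,\ldots,\omega_4)\in\{0,1\}^{5-k}$.
Write $J_{>k}=(J_{k+1},\ldots,J_4)$. The family $\mathbf{X}_k$ will have three
properties.
\begin{enumerate}
\item[(a)] Given $J$, each member has the law of $\tilde X$, and the law of the
whole family depends only on $J_{>k}$.
\item[(b)] All members have the same vectors $V^1,\ldots,V^{k-1}$.
\item[(c)] For each $r\geq k$, the bit $\alpha^r_J$ of a member does not depend
on $\omega_r$, while its bit $V^r_{J_r}$ depends only on $\omega_r$. We denote
the latter bit by $\xi^r_{\omega_r}$.
\end{enumerate}
Given $\mathbf{X}_{k+1}$, let $C_k$ be the function of
$(\mathbf{X}_{k+1},J_{>k})$ that records
\begin{itemize}
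\item the common vectors $V^1,\ldots,V^{k-1}$,
\item the bits $\xi^r_0,\xi^r_1$ for $r>k$, and
\item for each member, the entries $\alpha^k_j$ at all positions with
$j_{>k}=J_{>k}$.
\end{itemize}
Draw a second family afresh from the conditional law of $\mathbf{X}_{k+1}$ given
$(C_k,J_{>k})$. Label the first family by $\omega_k=0$ and the second by
$\omega_k=1$. Together they form $\mathbf{X}_k$. The two halves have the same
joint law with $J$ and the same value of $C_k$. This gives (a), (b), and (c) for
$r>k$. For $r=k$, the vector $V^k$ is common within each half, and corresponding
members of the two halves have the same bit $\alpha^k_J$, since it is recorded
in $C_k$.

\emph{Step 2: The two halves often disagree.}
Let $P=d_1\cdots d_{k-1}$, with $P=1$ for $k=1$. The positions with
$j_{>k}=J_{>k}$ form $P$ lines in direction $k$, each carrying a listed answer.
The family $\mathbf{X}_{k+1}$ has at most eight members. Hence
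\begin{align}
H(C_k|J_{>k})\leq P+6+8\lambda P\leq15\lambda P\,.
\end{align}
By (a), the common vector $V^k$ of $\mathbf{X}_{k+1}$ has
$H(V^k|J_{>k})\geq d_k-\lambda$. Thus
\begin{align}
H(V^k|C_k,J_{>k})\geq d_k-16\lambda P=(1-2^{-6})\,d_k\,.
\end{align}
The index $J_k$ is uniform and independent of $(V^k,C_k,J_{>k})$, so
subadditivity gives $H(V^k_{J_k}|C_k,J_k,J_{>k})\geq1-2^{-6}$.

Given $(C_k,J_k,J_{>k})$, the bits $\xi^k_0$ and $\xi^k_1$ are independent, with
a common mean $\pi$ satisfying $\E\,h(\pi)\geq1-2^{-6}$. By Pinsker's
inequality, they differ with conditional probability
\begin{align}
\tfrac12-2(\pi-\tfrac12)^2\geq\tfrac12-(1-h(\pi))\,.
\end{align}
Let $\mathcal{E}_k$ be the event that $\xi^r_0\neq\xi^r_1$ for all $r\geq k$. As
$\mathcal{E}_{k+1}$ is determined by $C_k$, we obtain
$\Pr(\mathcal{E}_k)\geq\frac12\Pr(\mathcal{E}_{k+1})-2^{-6}$. Starting from
$\Pr(\mathcal{E}_5)=1$, this yields $\Pr(\mathcal{E}_1)\geq2^{-5}$.

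\emph{Step 3: Parity.}
Sum each side of \eqref{eq:con}, at position $J$, over the sixteen members of
$\mathbf{X}_1$. By (c), the terms on the left cancel in pairs, and the right
side sums to $\prod_{r=1}^4(\xi^r_0+\xi^r_1)$. On $\mathcal{E}_1$ this product
is $1$, so some member violates \eqref{eq:con} at $J$. By (a) and the union
bound, $16\beta\geq2^{-5}$.
\end{proof}

\begin{lemma}
\label{lem:ext}
If $X$ is $4\ell$-spread, then the law of $Y_0$ is within total variation
distance $3\epsilon$ of $\nu$.
\end{lemma}

\begin{proof}
For $0\leq i\leq t$, let $\mathcal{H}_i$ be the event that the observed values
of the first $i$ answers have probability greater than $2^{-3\ell}$, given the
first $i$ lines. These events decrease with $i$. Condition on any lines and
answers in $\mathcal{H}_{i-1}$. Then $X$ is $7\ell$-spread, and $Q_i$ is still
an independent random line. For $\mathcal{H}_i$ to occur, the next answer must
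have conditional probability greater than $2^{-3\ell}$. For each line, there are
at most $2^{3\ell}$ such answers. Lemma~\ref{lem:cube} therefore gives
\begin{align}
\Pr(\mathcal{H}_t)\leq(1-2^{-11})^t\leq\epsilon\,.
\end{align}

Fix the $t$ lines, and let $\theta$ be the conditional probability of
$\mathcal{H}_t$. If $\theta\leq\frac12$, then the answers have min-entropy at
least $3\ell-1\geq2\ell$ conditioned on the complement of $\mathcal{H}_t$. Hence
$(D,W_0)$ is within $\epsilon+\theta$ of uniform. If $\theta>\frac12$, the
distance is trivially at most $2\theta$. Averaging over the lines gives the
bound $3\epsilon$ for $(S,W_0)$. Replacing $W_0$ by $W$ cannot increase the
distance to $\nu$.
\end{proof}

\subsection{Unassisted Secrecy Analysis}
Now let $X$ have an arbitrary distribution. Call $v$ \emph{heavy} if
$\Pr(V=v)>2^{2\ell-d}$. At most a fraction $2^{-2\ell}$ of $\F_2^d$ is heavy. An
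input is \emph{light} if its vector $v$ is not heavy. For real functions $\phi$
and $g$, define
\begin{align}
\Lambda(\phi,g)=\E[\phi(X)g(Y_0)]-\E[\phi(X)]\;\E_\nu[g]\,.
\end{align}
The next lemma passes from sets to functions, in the spirit of \cite{BL}.

\begin{lemma}
\label{lem:corr}
If $\phi$ is supported on light inputs, then
$|\Lambda(\phi,g)|\leq4\gamma^3\big(\E\,\phi(X)^2+\E\,g(Y_0)^2\big)$.
\end{lemma}

\begin{proof}
First let $\phi$ and $g$ be the indicators of sets $\mathcal{A}$ and
$\mathcal{B}$. Put $p=\Pr(X\in\mathcal{A})$ and $p'=\Pr(Y_0\in\mathcal{B})$. By
\eqref{eq:floor}, $\nu(\mathcal{B})\leq p'/\gamma$. Both terms of $\Lambda$ thus
lie between $0$ and $\min\{p,p'/\gamma\}$.

If $p\geq2^{-2\ell}$, then $X$ conditioned on $\mathcal{A}$ is $4\ell$-spread,
and Lemma~\ref{lem:ext} gives $|\Lambda|\leq3\epsilon p$. If $p<2^{-2\ell}$,
then \eqref{eq:floor} bounds both terms by
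$2^\ell p\,\nu(\mathcal{B})\leq\epsilon p'/\gamma$. In all cases,
\begin{align}
|\Lambda(1_{\mathcal{A}},1_{\mathcal{B}})|
\leq\gamma^{-1}\min\{p,\;p',\;3\epsilon(p+p')\}\,. \label{eq:sets}
\end{align}

For nonnegative $\phi$ and $g$, write
$\Lambda(\phi,g)=\int_0^\infty\!\int_0^\infty
\Lambda(1_{\phi>\sigma},1_{g>\tau})\,d\sigma\,d\tau$, and let
$\eta=\sqrt\epsilon=\gamma^4$. Use the first bound in \eqref{eq:sets} where
$\tau\leq\eta\sigma$, the second where $\sigma\leq\eta\tau$, and the third
elsewhere. Since $\int_0^\infty\sigma\Pr(\phi>\sigma)\,d\sigma=\frac12\E\phi^2$,
and likewise for $g$, we get
\begin{align}
|\Lambda(\phi,g)|
\leq\frac{1}{2\gamma}\Big(\eta+\frac{3\epsilon}{\eta}\Big)(\E\phi^2+\E g^2)
=2\gamma^3(\E\phi^2+\E g^2)\,.
\end{align}
Splitting general $\phi$ and $g$ into positive and negative parts doubles the
constant.
\end{proof}

Let $f=f(X)$ have mean $0$ and variance $1$, and write
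$\mmse(T)=\E(f-\E[f|T])^2$. We show that Eve estimates $f$ almost as well from
$Z_0$ as Bob does from $Y_0$.

Let $g(y)=\E[f|Y_0=y]$ and $\bar g=\E_\nu g$. Then $\E g^2\leq1$, and
\eqref{eq:floor} gives $\bar g^2\leq\E_\nu g^2\leq1/\gamma$. Consider the
auxiliary estimate $\hat f$ that equals $g(Y_0)$ if $V$ is heavy, and $\bar g$
otherwise. Let $\phi=f-\bar g$ on light inputs, and $\phi=0$ elsewhere, so that
$\E\phi^2\leq1+1/\gamma$. Since
$(f-\bar g)^2-(f-g)^2\leq2(f-\bar g)(g-\bar g)$, Lemma~\ref{lem:corr} gives
\begin{align}
\E(f-\hat f)^2-\mmse(Y_0)\leq2\Lambda(\phi,g)
\leq8\gamma^3(2+1/\gamma)\leq24\gamma^2\,. \label{eq:aux}
\end{align}

Eve imitates $\hat f$ as follows. For every $w\in\F_2^\ell$, she computes the
candidate $V_w=(V+\Gamma W)+\Gamma w$. She outputs $g(S,w)$ for the first $w$
whose candidate is heavy, and $\bar g$ if there is none. As $V_W=V$, her output
equals $\hat f$ unless she selects some $w\neq W$. Her squared error is
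therefore at most
\begin{align}
(f-\hat f)^2+\sum_{w\neq W}1\{V_w\text{ is heavy}\}\,\big(f-g(S,w)\big)^2\,.
\end{align}
Given $(X,S,W)$, each $V_w$ with $w\neq W$ is uniform. Hence the sum has
expectation at most
\begin{align}
2^{-2\ell}\cdot2^\ell\cdot2\,(1+\E_\nu g^2)\leq4\cdot2^{-\ell}/\gamma\leq4\gamma^2\,.
\end{align}
Together with \eqref{eq:aux} and $28\gamma^2\leq\gamma$, this shows that
$\mmse(Z_0)\leq\mmse(Y_0)+\gamma$. The last step of the channel removes the
slack:
\begin{align}
\mmse(Z)=(1-\gamma)\,\mmse(Z_0)\leq(1-\gamma)\,\mmse(Y_0)+\gamma=\mmse(Y)\,.
\label{eq:mmse}
\end{align}

We finish with van Dijk's concavity criterion \cite{vanDijk}. Along the input
distributions $p_X(1+\theta f)$, the second derivative of $H(Y)$ at $\theta=0$
is $-(1-\mmse(Y))/\ln2$, and likewise for $Z$. Since \eqref{eq:mmse} holds for
all $p_X$ and $f$, the function $p_X\mapsto H(Z)-H(Y)$ is concave. By Jensen's
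inequality, $H(Z|U)-H(Y|U)\leq H(Z)-H(Y)$ for all $p_{UX}$. Thus Eve's channel
is less noisy than Bob's, and $\CS(\N_\ell)=0$. The form of the region follows
from Remark~\ref{rem:axes}.

\subsection{Assisted Rate}
We place the Mermin--Peres magic square \cite{Mermin,Peres} on the
four-dimensional cube, following Arkhipov's method for nonplanar graphs
\cite{Arkhipov}.

\begin{lemma}
\label{lem:magic}
One can assign a two-qubit observable with eigenvalues in $\{\pm1\}$ to each
edge of the cube $\{0,1\}^4$, such that the four observables at every vertex $z$
commute and have product $(-1)^{z_1z_2z_3z_4}$ times the identity.
\end{lemma}

\begin{proof}
The magic square assigns such observables to the edges of $K_{3,3}$. The three
at each vertex commute, and their product is the identity, except at one vertex
where it is minus the identity. The cube contains a subdivision of $K_{3,3}$
with parts $\{1111,1110,0001\}$ and $\{0111,1011,1101\}$. Indeed, $1111$ is
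adjacent to the three vertices of the second part. The vertex $1110$ reaches
them through $0110$, $1010$ and $1100$, and $0001$ reaches them through $0011$,
$1001$ and $0101$, respectively. Let $1111$ be the exceptional vertex. Put each
observable on all edges of its path, and put the identity on the remaining
edges.
\end{proof}

Let $G$ consist of two qubits for each position, so $\log\dim G=2N$. Given $v$,
consider the following projective measurement on $G$. At position $j$, measure
the four observables at the vertex $(v^1_{j_1},\ldots,v^4_{j_4})$, and denote
the outcome on the edge in direction $k$ by $(-1)^{\alpha^k_j}$. By
Lemma~\ref{lem:magic}, the outcomes satisfy \eqref{eq:con}. Let $\Pi_{v,\alpha}$
be the projectors of this measurement, and define
\begin{align}
\varphi_{XG}=2^{-d}\sum_{v,\alpha}\proj{v,\alpha}\otimes
\frac{\Pi_{v,\alpha}}{\dim G}\,.
\end{align}
As $\sum_\alpha\Pi_{v,\alpha}$ is the identity, $V$ is uniform and independent
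of $G$.

Consider a line $q$ in direction $k$. The three bits $V^r_{j_r}$, $r\neq k$, are
the same at all its positions, and they specify one edge of the cube. Measuring
the observable of that edge at each position of $q$ returns $a_q(X)$ with
certainty. Thus, however long the line is,
\begin{align}
H(a_q(X)|G)\leq3\,. \label{eq:three}
\end{align}
By subadditivity, $H(W_0|SG)\leq3t$. Since $H(W|W_0)\leq1+\gamma\ell\leq2$, we
have
\begin{align}
H(W|SG)\leq3t+2\,. \label{eq:W}
\end{align}

The input is $0$-spread, so Lemma~\ref{lem:ext} and continuity of the entropy
give $H(W|S)\geq\ell-3\epsilon\ell-1\geq\ell-2$. As $S$ is independent of $G$,
\begin{align}
I(G;Y_0)=H(W|S)-H(W|SG)\geq\ell-3t-4\,.
\end{align}
For Eve, we use that $\Gamma$ is independent of $(X,G,S,W)$ and that
$H(V|SG)=d$:
\begin{align}
I(G;Z_0)&\leq d-H(V+\Gamma W\,|\,S\,\Gamma\,G\,W)\nonumber\\
&=H(V|SG)-H(V|SGW)=I(V;W|SG)\leq3t+2\,,
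\end{align}
where the last step is \eqref{eq:W}. Finally, $\gamma I(G;X)\leq2N\gamma=2$.
Therefore,
\begin{align}
I(G;Y)-I(G;Z)=(1-\gamma)\,[I(G;Y_0)-I(G;Z_0)]-\gamma I(G;X)\geq\ell-6t-9\,.
\end{align}
By Remark~\ref{rem:weyl}, every smaller excess rate is achievable with $2N$ EPR
pairs per channel use. Since $t=O(\log\ell)$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:dim}}
\label{sec:pf3}

\subsection{From Games to Channels}
The notation of Section~\ref{sec:pf2} is no longer in force. In a
\emph{consistency game}, a referee draws $J$ uniformly from $\mathcal{J}$ and
then draws $Q$ from a rational distribution $\pi(\cdot|J)$. The first player
receives $J$ and answers with an element $O$ of a nonempty set $\mathcal{O}_J$.
The second player receives $Q$. They win if he outputs $T=\tau(J,O,Q)$, where
$\tau$ is a given function with values in $\mathbb{Z}_d$. The \emph{value} is
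the supremum of the winning probability over finite-dimensional entangled
strategies.

Associate with the game a classical wiretap channel with input $X=(J,O,L)$,
where $O\in\mathcal{O}_J$ and $L\in\mathbb{Z}_d$. The channel draws
$Q\sim\pi(\cdot|J)$, computes $T$, and selects one of three equally likely
modes, which is announced to Bob and Eve. In the three modes, Bob receives $J$,
$L$, and $(Q,T+L)$, respectively. Eve receives $(Q,T)$ in the third mode, and
nothing in the others.

For a state $\rho_{JOG}$, with $J$ not necessarily uniform, define
\begin{align}
\Delta(\rho)=\big[\log|\mathcal{J}|-H(J|G)\big]+H(T|QG)\geq0\,.
\end{align}
Let $c_0=\frac13\log(d^2|\mathcal{J}|)$.

\begin{lemma}
\label{lem:gadget}
For this channel, $\CE=c_0-\frac13\inf_\rho\Delta(\rho)$. If the supremum in
\eqref{eq:K} is attained, then so is this infimum.
\end{lemma}

\begin{proof}
Put $\Phi(G)=H(Y|G)-H(Z|G)$. Then
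\begin{align}
3\Phi(G)=H(J|G)+H(L|G)+H(T+L|QG)-H(T|QG)\,.
\end{align}
This is nonnegative, because $L$ and $T+L$ determine $T$. It vanishes when $G$
contains a copy of $X$. Hence
\begin{align}
I(U;Y|G)-I(U;Z|G)=\Phi(G)-\Phi(UG)\leq\Phi(G)\leq c_0-\tfrac13\Delta(\rho)\,.
\end{align}
Both inequalities are equalities if $U=X$ and $L$ is uniform and independent of
$(J,O,G)$. Now apply Theorem~\ref{thm:cap}.
\end{proof}

\begin{lemma}
\label{lem:game}
If the value of the game is $1$, then $\inf_\rho\Delta(\rho)=0$. Conversely,
every $\rho_{JOG}$ yields a strategy of local dimension $\dim G$ that loses with
probability at most $\Delta(\rho)+\sqrt{\Delta(\rho)}$.
\end{lemma}

\begin{proof}
Given a strategy that loses with probability $\varepsilon$, let $G$ be the
second player's system before his measurement. Then $J$ is uniform and
independent of $G$, and Fano's inequality gives
$\Delta\leq h(\varepsilon)+\varepsilon\log d$.

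For the converse, the first term of $\Delta$ is the relative entropy
$D(\rho_{JG}\|\mu_J\otimes\rho_G)$, where $\mu_J$ is uniform. The squared
fidelity of these two states is therefore at least $2^{-\Delta}\geq1-\Delta$.
Let the players share a purification of $\rho_G$. By Uhlmann's theorem, for each
$j$ the first player has a measurement with outcomes in $\mathcal{O}_j$ that
produces a state $\sigma^j_{OG}$ with
$F(\sigma^j_{OG},\rho^j_{OG})\geq F(\rho_G,\rho^j_G)$. Here $\rho^j$ is $\rho$
conditioned on $J=j$, and the measurement is arbitrary if $j$ has probability
zero. With uniform $J$, the resulting state $\sigma_{JOG}$ has squared fidelity
at least $1-\Delta$ with $\rho_{JOG}$, so
$\frac12\|\sigma-\rho\|_1\leq\sqrt\Delta$.

Under $\rho$, the second player can guess $T$ with probability
$2^{-H_{\min}(T|QG)}\geq2^{-H(T|QG)}\geq1-\Delta$ \cite{KRS}. He uses the same
measurement on $\sigma$.
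\end{proof}

\subsection{No Finite Optimizer}
Slofstra \cite{Slofstra} constructed a binary linear system game that has value
$1$ but no perfect finite-dimensional strategy. It is a consistency game: $J$ is
an equation, $O$ is a satisfying assignment to its variables, $Q$ is one of
those variables, and $T$ is its assigned value. By Lemma~\ref{lem:game}, the
infimum of $\Delta$ is zero and is not attained. Lemma~\ref{lem:gadget} gives
the first claim.

\subsection{Uncomputability}
Ji et al.\ \cite{MIP} give a computable map from Turing machines to two-player
games, whose questions $(x,y)$ are functions of a uniform seed $J$, with the
following properties. If the machine does not halt, the entangled value is at
most $\frac12$. If it halts, there is a perfect finite-dimensional strategy that
is projective, consistent and commuting. Consistency means that each measurement
gives the same outcome on either half of the state. Commuting means that, for
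each question pair that can occur, the two measurements commute on the same
half.

We apply the usual oracularization. Let $\mathcal{O}_J$ be the set of answer
pairs accepted on seed $J$. If one of these sets is empty, then the machine does
not halt, so we may assume that none is. Let $Q$ be $(1,x)$ or $(2,y)$ with
equal probability, and let $T$ be the corresponding component of $O$. If the
machine halts, this consistency game has value $1$, since the first player can
perform both measurements.

Conversely, suppose that a strategy with state $\ket\psi$ loses the consistency
game with probability $\varepsilon$. We may assume it is projective. Let $P^j_a$
be the first player's projector for the first component of $O$ being $a$, and
let $E^x_a$ be the second player's projector on question $(1,x)$. The unit
vectors
\begin{align}
\ket{\zeta^j}=\sum_a\ket a\otimes P^j_a\ket\psi\,,\qquad
\ket{\chi^x}=\sum_a\ket a\otimes E^x_a\ket\psi
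\end{align}
satisfy $\E\|\zeta^J-\chi^x\|^2\leq4\varepsilon$.

In the original game, let the first player draw a seed $J'$ from the conditional
law of $J$ given $x$, and measure $\{P^{J'}_a\}$. Let the second player act as
on question $(2,y)$. With the true seed $J$ in place of $J'$, they would win
with probability at least $1-2\varepsilon$. Since
$\E\|\zeta^J-\zeta^{J'}\|\leq4\sqrt\varepsilon$, they win with probability at
least $1-2\varepsilon-4\sqrt\varepsilon$. If the machine does not halt, this
forces $\varepsilon\geq10^{-2}$.

By Lemmas \ref{lem:gadget} and \ref{lem:game}, the associated channel has
$\CE=c_0$ if the machine halts, and $\CE\leq c_0-10^{-6}$ otherwise. By
additivity, a fixed tensor power makes the gap larger than $3\delta$. An
approximation to within $\delta$ would then decide the halting problem. \qed

\begin{remark}
We have $\Phi(G)=H(Y)-H(Z)+I(G;Z)-I(G;Y)$. Suppose that the supremum of
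$I(G;Z)-I(G;Y)$, at a fixed input distribution, could always be restricted to a
dimension depending only on the alphabet sizes. By compactness, the supremum of
$\Phi$ would then be attained, which fails for Slofstra's game. This answers
Problem~3 of Beigi and Gohari \cite{BG} in the negative.
\end{remark}

\begin{remark}
The bound \eqref{eq:QSW} is not tight in general. For the channels of this
section, $\Phi\geq0$ implies that its right side is at most
$\max_{p_X}[H(Y)-H(Z)]$. For the magic square game, this maximum is below $c_0$,
by Lemma~\ref{lem:game} with $\dim G=1$, whereas $\CE=c_0$.
\end{remark}

\section{Summary and Discussion}
\label{sec:disc}

We have determined the largest total secret rate with interceptable entanglement
for every finite-dimensional wiretap channel. We have also shown that this
resource can raise the secrecy capacity of a classical channel from zero to
$(1-o(1))\log|\mathcal{Y}|$.

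\subsection{Source of the Advantage}
The gain does not rely on hiding the resource or on detecting Eve, since the
leakage is always measured with $G_B$ in her hands. It comes from the contrast
between Lemma~\ref{lem:cube} and \eqref{eq:three}. Classical side information
can be fixed while sixteen correlated copies of the input are drawn, and the
parity argument then applies. For the quantum system $G$, those copies would
correspond to incompatible measurements.

\subsection{Size of the Construction}
The channels $\N_\ell$ are designed for the separation, and the constants are
very large. Their inputs have $O(\ell^{15})$ bits. Example~\ref{ex:tern} shows
that a positive gain occurs already with three input symbols. We do not know the
largest possible gain relative to $\log|\mathcal{X}|$. All our comparisons are
with communication without feedback or public discussion, as in \cite{LP}.

\subsection{Single Letterization}
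Theorems \ref{thm:cap} and \ref{thm:dim} show that the assisted secrecy capacity
has a single-letter formula that cannot be evaluated in general, even when the
unassisted capacity is computable by Theorem~\ref{thm:CK}. Consequently, no
algorithm approximates the region $\Reg$ for all classical channels. Our formula
gives the largest total rate in this region. It does not determine the trade-off
between guaranteed and excess rates when both are positive.

\end{document}
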